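# Asymptotic Theory for Regularized System Identification with an Overestimated FIR Order: Empirical Bayes Doubles the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regularized system identification, one fits a long finite impulse response (FIR) model and lets the empirical Bayes (EB) method shorten it through the decay rate of the kernel. The available asymptotic theory assumes that the kernel matrix has a positive definite limit. It concludes that the hyper-parameter converges at rate $N^{-1/2}$, where $N$ is the sample size, and that the model estimator agrees with least squares to first order. We ask what happens when the true order $m\ge2$ is smaller than the model order $n$. For the SS, DC and TC kernels, the assumption and both conclusions fail once $n\ge 2m$. Whatever $n$ is, the estimator is then asymptotically least squares of order $2m-1$, plus a thresholded coefficient at lag $2m$. The decay hyper-parameter tends to zero at a random rate. For the TC kernel this rate is $N^{-1/m}$ with limiting probability $0.317$ and $N^{-2/(2m-1)}$ otherwise, with explicit non-Gaussian limit laws. The implicit order selection costs a factor $\log N$ in the worst case, and we find the exact constant.

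## I. Introduction

Kernel-based regularization [2], [3] replaces the choice of a model order by the tuning of a few continuous hyper-parameters. The user takes the FIR order generously large, as recommended in [1, Remark 2], and the EB method decides how quickly the estimated impulse response dies out. It is natural to ask which order this procedure ends up using.

The asymptotic theory has not addressed this question. Convergence of the EB hyper-parameter estimator was proved in [4], [5]. Ju, Mu, Ljung and Chen [1] established its asymptotic normality. They also showed that the regularized least squares (RLS) and least squares (LS) estimators differ only in higher order terms. Later work [6], [7] computes the difference of their mean square errors (MSE), which is of order $N^{-2}$. All these results concern a limit hyper-parameter at which the kernel matrix is positive definite.

In statistics, the corresponding regular case was treated in [8]. Rizzelli, Rousseau and Petrone [9, Theorem 2.1] extended consistency of the hyper-parameter estimator to degenerate cases, where the prior density at the true parameter is unbounded in the hyper-parameter. That theorem gives no rates or limit laws. EB is also known to threshold coefficients when each coefficient, or group of coefficients, has its own variance [10], [11]. The standard kernels of system identification instead tie all variances to a single geometric sequence.

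In this paper, we determine the limit behavior of EB for these kernels when a system of order $m$ is fitted with a model of order $n\ge2m$. We show that EB neither keeps the order $n$ nor finds the order $m$, but selects the order $2m-1$ or $2m$. We derive the limit laws of the hyper-parameter and model estimators. Since the latter is superefficient, one expects a poor worst case, as for Hodges' estimator and sparse estimators [12]. We compute that worst case exactly. For the TC kernel, the largest output MSE over a ball centered at the origin is asymptotic to $(n-2)\sigma^2\log N/(2N)$, whereas LS has $n\sigma^2/N$.

Section II gives the setting and states the problem. Section III treats the hyper-parameter estimator, and Section IV the model estimator and its worst-case MSE. Section V works out a special case, and Section VI concludes. The proofs are in Appendix A.

## II. Preliminary and Problem Statement

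### A. FIR Model Estimation

Consider the model
$$y(t)=\sum_{k=1}^n g_ku(t-k)+v(t),\qquad t=1,\dots,N,$$
written as $Y=\Phi\theta+V$ with $\theta=[g_1,\dots,g_n]^T$.

**Assumption 1.** The order $n$ is fixed, the input is deterministic, and $\Phi^T\Phi/N\to\Sigma\succ0$.

**Assumption 2.** The noise $v(t)$ is i.i.d. with zero mean, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 3.** The vector $\theta_0=[g^0_1,\dots,g^0_n]^T$ has $g_m^0\neq0$ and $g_k^0=0$ for $k>m$. Here $2\le m<n$, and $m\le n-2$ if the SS kernel is used.

The true parameter is $\theta_0$ unless stated otherwise. By [1, Lemma 1], Assumption 1 holds for almost every realization of the filtered white noise inputs considered there.

Let $\Sigma_k$ be the leading $k\times k$ block of $\Sigma$, and let $\pi_k=\det\Sigma_k/\det\Sigma_{k-1}$. For a stationary input, $\pi_k$ is the error variance of the best linear one-step predictor with $k-1$ taps. We write $a_+=\max(a,0)$ and $\|h\|_A^2=h^TAh$, and $e_k$ denotes the $k$th unit vector.

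### B. The Least Squares Method

Let $\hat\theta^{\rm LS}_k$ be the LS estimator of order $k$, padded with zeros to length $n$. Put $\hat\theta^{\rm LS}=\hat\theta_n^{\rm LS}$ and $\hat\sigma^2=\|Y-\Phi\hat\theta^{\rm LS}\|^2/(N-n)$. Define the upper triangular matrix $U$ with positive diagonal, and the vector $z$, by
$$U^TU=\Phi^T\Phi/\hat\sigma^2,\qquad z=U(\Phi^T\Phi)^{-1}\Phi^TV.$$
Then $z\overset{d.}\to\mathcal N(0,I_n)$. For $k>m$, the entry $z_k=[U\hat\theta^{\rm LS}]_k$ is the $t$-statistic of the last coefficient in the fit of order $k$.

### C. The Regularized Least Squares Method

We consider the stable spline (SS), diagonal correlated (DC) and tuned correlated (TC) kernels [2], [3]:
$$
\begin{aligned}
\text{SS:}\quad&[P]_{j,k}=c\big(\alpha^{j+k+\max(j,k)}/2-\alpha^{3\max(j,k)}/6\big),\\
\text{DC:}\quad&[P]_{j,k}=c\,\alpha^{(j+k)/2}\rho^{|j-k|},\\
\text{TC:}\quad&[P]_{j,k}=c\,\alpha^{\max(j,k)}.
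\end{aligned}
$$
The hyper-parameter $\eta$ ranges over the full set $\Omega$ given by $c\ge0$, $0\le\alpha<1$ and $|\rho|\le1$. The diagonal of $P$ is geometric with ratio $\beta$, where $\beta=\alpha^3$ for SS and $\beta=\alpha$ otherwise.

With $\hat Q=\Phi P\Phi^T+\hat\sigma^2I_N$, the EB and RLS estimators are
$$\hat\eta=\arg\min_{\eta\in\Omega}\{Y^T\hat Q^{-1}Y+\log\det\hat Q\},\qquad \hat\theta^{\rm R}=P(\hat\eta)\Phi^T\hat Q(\hat\eta)^{-1}Y.\tag{1}$$
Any measurable choice of global minimizer is allowed. If none exists, $\hat\eta$ is any point whose cost is within $1/N$ of the infimum. If $\hat\sigma=0$, we set $\hat\theta^{\rm R}=\hat\theta^{\rm LS}$.

### D. Problem Statement

The theory in [1] is built around an interior minimizer of
$$W_{\rm b}(P,\theta_0)=\theta_0^TP^{-1}\theta_0+\log\det P.$$
Whether there is one depends on the two orders.

**Proposition 1.** *Let Assumption 3 hold. If $n\ge2m$, then $W_{\rm b}$ is unbounded below for all three kernels. For the TC kernel, $W_{\rm b}$ has a unique minimizer, which is interior and has a positive definite Hessian, if $n\le2m-2$. It has no stationary point if $n\ge2m-1$.*

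Thus, for the TC kernel, a generous choice of $n$ violates [1, Assumption 7] however $\Omega$ is restricted. Our problem is to find what the estimators (1) do in this situation.

## III. Convergence in Distribution of the EB Hyper-parameter Estimator

Define
$$b_*=\frac{(g_m^0)^2}{2m-1},\qquad \nu_k=\frac{\sigma^2}{\pi_kb_*}.$$

**Theorem 1.** *Let Assumptions 1–3 hold with $n\ge2m$. For all three kernels, the minimum in (1) is attained with probability tending to one, $[P(\hat\eta)]_{m,m}\to b_*$ in probability, and*
$$N\hat\beta^{\,m}=\nu_{2m}(z_{2m}^2-1)_++o_p(1).\tag{2}$$
*For the DC kernel, $\hat\rho\to0$ in probability.*

*On the event $\{z_{2m}^2<1\}$, the convergence is faster. For the TC kernel, and for the DC kernel with $m\ge3$, we have on this event*
$$N^2\hat\alpha^{2m-1}=\frac{m-1}{m}\,\nu_{2m-1}\nu_{2m}\,\frac{1+z_{2m-1}^2}{1-z_{2m}^2}+o_p(1).\tag{3}$$
*For the SS kernel with $m\ge3$, we have on this event*
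$$N\hat\alpha^{3m-2}=\frac{2(m-1)}{3m}\,\nu_{2m-1}(1+z_{2m-1}^2)+o_p(1).\tag{4}$$

Since $z_{2m-1}$ and $z_{2m}$ are asymptotically independent standard normal variables, (2)–(4) give the limit laws. The slower rate has limiting probability $\Pr(\chi_1^2>1)\approx0.317$. The exponent of the rate is therefore decided by a $t$-statistic that contains only noise. In either case $\hat c\to\infty$ in probability.

**Remark 1.** The number $2m-1$ has a simple explanation. The prior variance of $g_m$ must stay of order one, so the prior variance of $g_k$, in units of the LS variance, is about $N\beta^{k-m}$. Each lag at which this ratio exceeds one adds its logarithm to the cost. The lags $1,\dots,2m-1$ are symmetric about $m$, so their total contribution does not depend on $\beta$. Decreasing $\beta$ therefore pays while lag $2m$ is above the noise level, and is penalized once lag $2m-1$ is below it. In between, the cost is flat to leading order, and smaller terms select the minimizer.

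For the TC kernel, the one order not covered by Theorem 1 or by the regular theory has a law of its own.

**Proposition 2.** *Let Assumptions 1–3 hold with $n=2m-1$. For the TC kernel,*
$$N\hat\alpha^m=\frac{(m-1)\,\nu_n\,(1+z_n^2)}{1+(g^0_{m-1}-g^0_m)^2/b_*}+o_p(1).$$

## IV. Asymptotic Distribution and Worst-Case MSE of the RLS Estimator

### A. The Order Selected by EB

**Theorem 2.** *Let Assumptions 1–3 hold, and use any of the three kernels. If $n\le2m-1$, then $\hat\theta^{\rm R}=\hat\theta^{\rm LS}+o_p(N^{-1/2})$. If $n\ge2m$, then*
$$\hat\theta^{\rm R}=\hat\theta^{\rm LS}_{2m-1}+\big(1-z_{2m}^{-2}\big)_+\big(\hat\theta^{\rm LS}_{2m}-\hat\theta^{\rm LS}_{2m-1}\big)+o_p(N^{-1/2})\tag{5}$$
*and*
$$N\,\mathbb E\|\hat\theta^{\rm R}-\theta_0\|^2\to\sigma^2\big[(1-\omega)\operatorname{Tr}\Sigma_{2m-1}^{-1}+\omega\operatorname{Tr}\Sigma_{2m}^{-1}\big].\tag{6}$$
*Here $\omega=\mathbb E[(Z-1/Z)^2\,1_{|Z|>1}]\approx0.333$ with $Z\sim\mathcal N(0,1)$.*

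The $m-1$ zero coefficients at lags $m+1,\dots,2m-1$ are not shrunk at all to first order, while those beyond lag $2m$ are removed. The factor at lag $2m$ is the familiar scalar EB threshold [10], [11], or nonnegative garrote [13].

The limit (6) is strictly smaller than the LS value $\sigma^2\operatorname{Tr}\Sigma^{-1}$. Hence the two MSEs differ at order $N^{-1}$, and the excess MSE of [6] equals $-\infty$.

### B. The Worst-Case MSE

We now let the true parameter vary. Let $\Pi_K$ be the projection, orthogonal for $\|\cdot\|_\Sigma$, onto the vectors that vanish after lag $K$. Define
$$\gamma_K=\frac{(K-2m)(K-2m+1)}{2(K-m)},\qquad \mathcal H=\{h:\|\Pi_Kh\|_\Sigma^2\le\gamma_K,\ K=2m,\dots,n\}.$$
The set $\mathcal H$ describes the perturbations of $\theta_0$ that EB erases.

**Theorem 3.** *Let Assumptions 1–3 hold with $n>2m$, and use any of the three kernels.*

1) *If the true parameter is $\theta_0+\vartheta\sigma\sqrt{\log N/N}\,h$, with $h\in\mathcal H$ and $0\le\vartheta<1$, then $\hat\theta^{\rm R}=\theta_0+o_p(\sqrt{\log N/N})$.*

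2) *There is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $A\succeq0$,*
$$\frac N{\log N}\sup_{\|\theta-\theta_0\|\le\delta}\mathbb E_\theta\|\hat\theta^{\rm R}-\theta\|_A^2\to\sigma^2\max_{h\in\mathcal H}\|h\|_A^2.\tag{7}$$
*For the output MSE, $A=\Sigma$, the limit is $\sigma^2\gamma_n$.*

The same argument yields a global result that does not involve Assumption 3.

**Corollary 1.** *Let Assumptions 1–2 hold with $n\ge3$. For the TC kernel and every $D>0$,*
$$\frac N{\log N}\sup_{\|\theta\|\le D}\mathbb E_\theta\|\hat\theta^{\rm R}-\theta\|_\Sigma^2\to\frac{n-2}{2}\,\sigma^2.$$

### C. Discussions

*1) The tuning criterion.* The logarithm is caused by EB. Stein's unbiased risk estimate for the output equals, up to an affine transformation, $\|U(\hat\theta^{\rm LS}-\hat\theta^{\rm R})\|^2+2\operatorname{Tr}(\Phi P\Phi^T\hat Q^{-1})$. Letting $c\to\infty$ shows that its infimum is at most $2n$. With that tuning, the MSE is therefore $O(1/N)$ uniformly in $\theta$.

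*2) Scope.* The results are for fixed $n$ and the full set $\Omega$. An estimator restricted to a box agrees with (1) as long as the minimizer lies in the box. For orientation, the TC rate $N^{-2/(2m-1)}$ reaches the lower bound $\alpha=10^{-4}$ used in [7] at $N=10^{4m-2}$. On the other hand, the rates in Theorem 1 are slow for large $m$. We make no claim about the accuracy of the limits at a given $N$, and report no simulations.

## V. A Special Case: Filtered White Noise Input

Take the input of [1, Section V],
$$u(t)=2au(t-1)-a^2u(t-2)+c_ue(t),\qquad 0\le a<1,$$
where $e(t)$ is white with unit variance. This is an autoregression of order two, so $\pi_k=c_u^2$ for $k\ge3$. For fixed $c_u$, the limit laws (2)–(4) are thus the same for every $a$. Yet for $n=20$, the condition number of $\Sigma$ rises from $1.49$ to $5.51\times10^5$ as $a$ goes from $0.05$ to $0.95$ [1, Table I]. The slowing of the hyper-parameter estimator with increasing $a$, observed in [1], is absent from these limits.

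Now let $a=0$, $c_u=1$, $n=20$ and $m=5$. The MSE at $\theta_0$ is asymptotically $9.33\,\sigma^2/N$. It is $20\,\sigma^2/N$ for LS, and $5\,\sigma^2/N$ for LS of the true order. Suppose that an echo at lag $20$ is added, with squared amplitude a fixed fraction below one of $(11/3)\sigma^2\log N/N$. Its $t$-statistic diverges, but by Theorem 3 the RLS estimator erases it.

## VI. Conclusion

With the standard kernels, EB acts as an order selector when the FIR order is at least twice the true order $m$. It selects the order $2m-1$ or $2m$, its decay hyper-parameter converges at one of two rates, and its worst-case MSE has order $\log N/N$ when $n>2m$. These effects come from the geometric variance profile that the three kernels share.

## Appendix A

### A.1 Notation and Two Lemmas

Write $r=2m-1$, $L=\log N$ and $x=\hat\theta^{\rm LS}$, and take $N$ large. The positive constants $\kappa$ and $C$ may change from line to line, but do not depend on $N$, $\eta$ or the data. The relation $A\asymp B$ means $\kappa B\preceq A\preceq CB$.

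Up to a term free of $\eta$, the cost in (1) is
$$
\begin{aligned}
F&=(Ux)^T(I+UPU^T)^{-1}Ux+\log\det(I+UPU^T)\\
&=\min_{\theta\in\operatorname{range}P}\{\|U(x-\theta)\|^2+\theta^TP^{+}\theta\}+\log\det(I+UPU^T).
\end{aligned}\tag{A.1}
$$
The inner minimizer is the RLS estimate $\hat\theta$ for the given $\eta$. Put
$$d=U(x-\hat\theta)=(I+UPU^T)^{-1}Ux.$$

Every nonzero kernel matrix has the form $[P]_{j,k}=b\,\beta^{(j+k)/2-m}[R]_{j,k}$, where $b=[P]_{m,m}$ and $R$ is a correlation matrix. We attach a number $\ell\in[0,1]$ to $R$ as follows.

- For DC, $[R]_{j,k}=\rho^{|j-k|}$ and $\ell=1-\rho^2$. TC is the case $\rho=\sqrt\alpha$.
- For SS, $[R]_{j,k}=\frac32\alpha^{|j-k|/2}-\frac12\alpha^{3|j-k|/2}$ and $\ell=(1-\alpha)^3$.

Set $s=b\ell$, $\Delta_k=s\beta^{k-m}$ and $\Delta=\operatorname{diag}(\Delta_k)$.

**Lemma A.1.** *There is $\delta_0>0$ such that the following hold for $\mathcal B=\{\theta:\|\theta-\theta_0\|\le3\delta_0\}$.*

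a) *The range of a singular $P$ does not meet $\mathcal B$.*

b) *If $P\succ0$, then $P\succeq\kappa\Delta$, or equivalently $R\succeq\kappa\ell I$. For $\theta\in\mathcal B$, we also have $\theta_m^2\ge\kappa$ and $\theta^TP^{-1}\theta\ge\kappa\,\theta^T\Delta^{-1}\theta$.*

c) *For all $s'>0$ and $0<\beta'\le1$, some $\eta$ has $P\asymp\operatorname{diag}(s'\beta'^{\,k-m})$.*

*Proof.* For DC and TC, put $a=\rho\sqrt\alpha$. The autoregressive factorization of the kernel (see [14]) gives
$$\theta^TP^{-1}\theta=\frac{\ell\,\theta_1^2}{\Delta_1}+\sum_{k=2}^n\frac{(\theta_k-a\theta_{k-1})^2}{\Delta_k}.$$
Since $a^2/\Delta_k\le1/\Delta_{k-1}$, this is at most $4\theta^T\Delta^{-1}\theta$. Hence $P\succeq\Delta/4$.

The expression $(\theta_m-a\theta_{m-1})^2+(\theta_{m+1}-a\theta_m)^2$ is positive at $\theta_0$ for all $|a|\le1$. It is therefore at least $\kappa$ on $\mathcal B$ if $\delta_0$ is small. It vanishes on the range of a singular $P$, which proves a). For $P\succ0$, it gives $\theta^TP^{-1}\theta\ge\kappa/s$, and so $\theta_k^2/\Delta_k\le C\theta^TP^{-1}\theta$ for $k\le m$. This bound extends to $k>m$ by induction, because
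$$\theta_k^2/\Delta_k\le2\theta^TP^{-1}\theta+2\theta_{k-1}^2/\Delta_{k-1}.$$

For SS, we have $v^TPv=c\int_0^1f_v^2$ for $v\in\mathbb R^n$, where $f_v(\tau)=\sum_kv_k(\alpha^k-\tau)_+$. On the interval $|\tau-\alpha^k|\le\alpha^k(1-\alpha)$, the function $f_v$ is $v_k(\alpha^k-\tau)_+$ plus an affine function. By scaling, $\int f_v^2\ge\kappa v_k^2\alpha^{3k}(1-\alpha)^3$ for each $k$. Thus $P\succeq\kappa\Delta$, and only $P=0$ is singular.

If $\alpha\le1/2$, then $P\preceq n\operatorname{diag}(P)\preceq8n\Delta$, which gives b). If $\alpha>1/2$, take $v=\alpha e_m-(1+\alpha)e_{m+1}+e_{m+2}$. Then $f_v$ is supported on $[\alpha^{m+2},\alpha^m]$ and bounded by $1-\alpha$, so $v^TPv\le Cs$. Also $|v^T\theta|\ge\kappa$ on $\mathcal B$ for small $\delta_0$. Hence
$$\theta^TP^{-1}\theta\ge(v^T\theta)^2/v^TPv\ge\kappa/s,$$
while $\theta^T\Delta^{-1}\theta\le C/s$.

For c), take $b=s'$ and $\beta=\beta'/2$, with $\rho=0$ for DC. Then $\ell\ge\kappa$, so $R\asymp I$. ∎

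Let $\mathcal G$ be the event that $\|x-\theta_0\|\le2\delta_0$ and $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$. On $\mathcal G$ we have $U^TU\asymp NI$. Call $\eta$ *nearly optimal* if $F(\eta)\le\inf F+1$.

**Lemma A.2.** *On $\mathcal G$, we have $\inf F\le nL+C$. If $n\ge r$, then also*
$$\inf F\le\|U(x-\theta_0)\|^2+rL+C.\tag{A.2}$$
*On $\mathcal G$, every nearly optimal $\eta$ has $P\succ0$, $\hat\theta\in\mathcal B$ and $\|d\|^2+\hat\theta^TP^{-1}\hat\theta\le CL$. For $K=1,\dots,n$, it satisfies*
$$F\ge\|d\|^2+\frac\kappa s+K\log(Ns)+\frac{K(K-r)}2\log\beta-\log\ell-C.\tag{A.3}$$

*Proof.* For the first bound, use $\theta=x$ and a fixed $P\succ0$ in (A.1). For (A.2), use $\theta=\theta_0$ and Lemma A.1 c) with $s'=1$ and $\beta'=N^{-1/m}$. Then $\theta_0^TP^{-1}\theta_0\le C$, and the log-determinant is at most $\sum_k\log(1+CN^{(2m-k)/m})\le rL+C$.

All terms in (A.1) are nonnegative, so at a nearly optimal point each is at most $CL$. Thus $\|x-\hat\theta\|^2\le CL/N$ and $\hat\theta\in\mathcal B$. Lemma A.1 then gives $P\succ0$ and $\hat\theta^TP^{-1}\hat\theta\ge\kappa/s$.

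Let $P_K$ and $R_K$ be the leading $K\times K$ blocks. We have
$$\det(I+UPU^T)\ge\det(I+\kappa NP)\ge\det(\kappa NP_K).$$
Here $\det P_K=b^K\beta^{K(K-r)/2}\det R_K$. The largest eigenvalue of $R_K$ is at least one, so $\det R_K\ge(\kappa\ell)^{K-1}$. This proves (A.3). ∎

We also need some moment bounds. The vector $\hat\sigma z$ is the product of a deterministic matrix with orthonormal rows and $V$, so $\mathbb E\|\hat\sigma z\|^4\le C$. By Assumption 1, the largest row of $\Phi$ has norm $o(\sqrt N)$, and Lindeberg's theorem gives $\hat\sigma z\overset{d.}\to\mathcal N(0,\sigma^2I)$. Since $(N-n)\hat\sigma^2=\|V\|^2-\|\hat\sigma z\|^2$, we have $\mathbb E(\hat\sigma^2-\sigma^2)^2=O(1/N)$. Hence $\Pr_\theta(\mathcal G^c)=O(1/N)$ uniformly for $\|\theta-\theta_0\|\le\delta_0$.

For arbitrary data, compare $\hat\eta$ with $P=(1+\|x\|^2)P_0$, where $P_0\succ0$ is a fixed kernel matrix. Using $\log(1+pq)\le\log(1+p)+q$ for $p,q\ge0$, we get
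$$N\|\hat\theta^{\rm R}-x\|^2\le C\hat\sigma^2\|d\|^2\le CL(1+\hat\sigma^2+\|x\|^2).$$
Therefore, uniformly for $\theta$ in a bounded set,
$$\mathbb E_\theta\big[(N\|\hat\theta^{\rm R}-\theta\|^2/L)^2\big]\le C.\tag{A.4}$$

### A.2 Proof of Proposition 1

Lemma A.1 c) with $s'=1$ gives $W_{\rm b}\le C+\frac n2(n-r)\log\beta'$. If $n>r$, this tends to $-\infty$ as $\beta'\to0$.

The TC kernel is the covariance of a Brownian motion at the times $c\alpha^k$. Independence of its increments gives
$$
\begin{aligned}
W_{\rm b}(P,\theta)={}&\frac1s\Big[\sum_{k<n}(\theta_k-\theta_{k+1})^2\alpha^{m-k}+(1-\alpha)\theta_n^2\alpha^{m-n}\Big]\\
&+n\log s+\frac n2(n-r)\log\alpha-\log(1-\alpha).
\end{aligned}\tag{A.5}
$$
At $\theta_0$, only the terms $k\le m$ of the bracket remain. In the variables $(\log s,\log\alpha)$ every remaining term is convex. The terms $(g_m^0)^2/s$ and $-\log(1-\alpha)$ make the Hessian positive definite. If $n<r$, the function tends to $+\infty$ as $s\to0,\infty$ or $\alpha\to0,1$, so it has a unique minimizer. If $n\ge r$, its derivative in $\alpha$ at fixed $s$ is positive. ∎

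### A.3 Proof of Theorem 1

The function $F$ depends on the data only through $(z,\hat\sigma^2)$. By Skorokhod's representation theorem, it suffices to prove the claims along deterministic sequences with $z\to\zeta$, $\hat\sigma^2\to\sigma^2$ and $\zeta_{2m}^2\ne1$. The symbols $O$ and $o$ refer to such a sequence. Note that $[U]_{k,k}^2/N\to\pi_k/\sigma^2$. For later use, Steps 1–3 also allow $n=r$, in which case all quantities with index above $r$ are omitted.

*Step 1: Localization.* For nearly optimal $\eta$, combining (A.2) with (A.3) for $K=r$ gives
$$\|d\|^2+\kappa/s+r\log s-\log\ell\le\|z\|^2+C.\tag{A.6}$$
So $s$, $\ell$ and $b$ stay in compact subsets of $(0,\infty)$. Put
$$p_k=[U]_{k,k}^2\,b\,\beta^{k-m},\qquad\epsilon=1/p_r,\qquad t=p_{r+1}.$$
Using (A.3) with $K=r-1$ and $K=r+1$ shows that $1/(N\beta^{m-1})$ and $N\beta^m$ are bounded. That is, $\epsilon$ and $t$ are bounded.

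If $n>r$, it follows that $\beta\to0$. For each large $N$, the nearly optimal points then lie in a compact subset of the interior of $\Omega$, so a minimizer exists.

Call a sequence of hyper-parameters *localized* if $\beta\to0$ and $b$, $1/b$, $1/\ell$, $\epsilon$ and $t$ are bounded.

*Step 2: An exact decomposition.* Consider a localized sequence and let $\Lambda=\operatorname{diag}(p_k)$. Then
$$UPU^T=\Lambda^{1/2}\tilde R\Lambda^{1/2},\qquad\tilde R=ERE^T,\qquad[E]_{j,k}=\frac{[U]_{j,k}}{[U]_{j,j}}\beta^{(k-j)/2}.$$
The matrix $E$ is unit upper triangular and $E=I+O(\sqrt\beta)$. Thus $\tilde R$ and its inverse are bounded.

Split the indices into $1,\dots,r$ and the rest, and split $Ux$ accordingly into $y_1$ and $y_2$. Then $y_2=[z_{r+1},\dots,z_n]^T$. Define
$$
\begin{aligned}
M&=\tilde R_{11}+\Lambda_1^{-1},& w&=\Lambda_1^{-1/2}y_1,\\
\mu&=\Lambda_2^{1/2}\tilde R_{21}M^{-1}w,& T&=\Lambda_2^{1/2}(\tilde R_{22}-\tilde R_{21}M^{-1}\tilde R_{12})\Lambda_2^{1/2}\succeq0.
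\end{aligned}
$$
Take the Schur complement in (A.1) and use $\sum_{k\le r}(k-m)=0$. This gives
$$
\begin{aligned}
F&=\sum_{k\le r}\log[U]_{k,k}^2+r\log b+w^TM^{-1}w+\log\det M+F_2,\\
F_2&=(y_2-\mu)^T(I+T)^{-1}(y_2-\mu)+\log\det(I+T).
\end{aligned}\tag{A.7}
$$
Let $\xi=(g_m^0+z_m/[U]_{m,m})/\sqrt b$, which depends on $\eta$ only through $b$. From the definitions,
$$w=\xi e_m+z_r\sqrt\epsilon\,e_r+w',\qquad\Lambda_1^{-1}=\epsilon e_re_r^T+O(\epsilon\beta),\qquad T=t'e_1e_1^T+O(t\sqrt\beta).\tag{A.8}$$
Here $w'=O(\sqrt\beta)$, $w'_m=w'_r=0$ and $0\le t'=O(t)$. Moreover, $\epsilon t/\beta$ has a positive limit.

*Step 3: The leading terms.* Let $\varrho=[R]_{1,2}$. For every kernel, $[R]_{j,k}=\varrho^{|j-k|}+o(1)$. If $\varrho\to0$, then $t'=t(1+o(1))$.

We first check that $\mu\to0$. For TC and SS, this holds because $\tilde R_{21}\to0$. For DC, the Markov property and $m<r$ give $R_{21}R_{11}^{-1}e_m=0$. Hence $\mu=O(\sqrt t\,(\sqrt\beta+\sqrt\epsilon))=O(\sqrt\beta)$.

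Keeping only the first $m$ coordinates of $w$ and the leading $m\times m$ block of $M$ cannot increase $w^TM^{-1}w$. Therefore
$$w^TM^{-1}w\ge\xi^2/(1-\varrho^2)+o(1).$$
Also,
$$\det M=(1-\varrho^2)^{r-2}(1-\varrho^2+\epsilon)+o(1)\ge(1-\varrho^2)^{r-1}(1+\epsilon)+o(1).$$
Put $\tilde b=b(1-\varrho^2)$ and $F_0=\sum_{k\le r}\log[U]_{k,k}^2+\sum_{k>2m}\zeta_k^2$. We obtain
$$
\begin{aligned}
F-F_0\ge{}&\Big[\frac{(g_m^0)^2}{\tilde b}+r\log\tilde b\Big]-\log(1-\varrho^2)+\log(1+\epsilon)\\
&+\Big[\frac{\zeta_{2m}^2}{1+t'}+\log(1+t')\Big]+o(1),
\end{aligned}\tag{A.9}
$$
with equality if $\varrho\to0$ and $\epsilon\to0$.

The four terms have the unique minimizers $\tilde b=b_*$, $\varrho=0$, $\epsilon=0$ and $t'=t_*:=(\zeta_{2m}^2-1)_+$. One localized sequence approaches all four values. Take $b=b_*$, and $\rho=0$ for DC. If $n>r$ and $t_*>0$, choose $\beta$ so that $t=t_*$. Otherwise take $\beta=N^{-2/r}$, for which $\epsilon$ and $t$ are $O(N^{-1/r})$.

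Consequently, every localized sequence with $F\le\inf F+o(1)$ satisfies
$$b\to b_*,\qquad\varrho\to0,\qquad\epsilon\to0,\qquad t\to t_*.\tag{A.10}$$
This proves all claims except (3) and (4).

*Step 4: The next terms.* Suppose that $n>r$ and $\zeta_{2m}^2<1$. Consider any localized sequence satisfying (A.10), and let $\tau=\varrho^2+\epsilon+t$. Then $\tau\to0$ and $\sqrt\beta=O(\sqrt{\epsilon t})=O(\tau)$.

Let $J$ be the $r\times r$ matrix with ones on the first sub- and superdiagonal and zeros elsewhere. Since $E-I$ has zero diagonal,
$$M=I+\varrho J+J'+\epsilon e_re_r^T+o(\tau),$$
where $J'=O(\tau)$ has zero diagonal. It follows that
$$
\begin{aligned}
M^{-1}&=I-\varrho J-J'-\epsilon e_re_r^T+\varrho^2J^2+o(\tau),\\
\log\det M&=\epsilon-(r-1)\varrho^2+o(\tau).
\end{aligned}
$$
By (A.8) and $[J^2]_{m,m}=2$,
$$w^TM^{-1}w=\xi^2+\zeta_r^2\epsilon+2\xi^2\varrho^2-2[J]_{m,r}\,\xi\zeta_r\varrho\sqrt\epsilon+o(\tau).$$
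The cross term vanishes if $m\ge3$. For TC it is $o(\tau)$ also when $m=2$, because $\varrho=\sqrt\beta$.

Next, $\tilde R_{21}=\varrho e_1e_r^T+O(\tau)$ and $[M^{-1}w]_r=O(\sqrt\tau)$. So $\mu=O(\sqrt t\,\tau)=o(\tau)$, and
$$F_2=\|y_2\|^2+(1-\zeta_{2m}^2)t+o(\tau).$$
Since $\xi^2\to r$ and $2r-(r-1)=2m$, we arrive at
$$F=F_1(b)+(1+o(1))\big[2m\varrho^2+(1+\zeta_r^2)\epsilon+(1-\zeta_{2m}^2)t\big].\tag{A.11}$$
Here $F_1$ depends on $\eta$ only through $b$. Moreover, $\epsilon\sim\nu_r/(N\beta^{m-1})$ and $t\sim N\beta^m/\nu_{2m}$.

Define
$$
f(\alpha)=\begin{cases}
\dfrac{(1+\zeta_r^2)\nu_r}{N\alpha^{m-1}}+\dfrac{(1-\zeta_{2m}^2)N\alpha^m}{\nu_{2m}}&\text{for TC and DC},\\[2ex]
\dfrac{(1+\zeta_r^2)\nu_r}{N\alpha^{3m-3}}+\dfrac{9m}2\,\alpha&\text{for SS},
\end{cases}
$$
and let $\alpha'$ minimize $f$. For SS we have $\varrho^2\sim9\alpha/4$. In all cases, the bracket in (A.11) is therefore at least $(1+o(1))f(\alpha)$.

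Compare $\hat\eta$ with the point that has the same $b$, has $\alpha=\alpha'$, and has $\rho=0$ for DC. These points form a localized sequence satisfying (A.10). Their bracket is $(1+o(1))f(\alpha')$, because $\varrho^2=o(\epsilon+t)$ for TC and $t=O(\alpha'^2)$ for SS.

Optimality now gives $f(\hat\alpha)/f(\alpha')\to1$. This ratio is a fixed function of $\hat\alpha/\alpha'$, which has its unique minimum at one and diverges at $0$ and $\infty$. Hence $\hat\alpha/\alpha'\to1$. Solving $f'(\alpha')=0$ gives (3) and (4). ∎

### A.4 Proof of Proposition 2

We use the deterministic sequences of Section A.3, now with $n=r$, so that $F_0=\log\det(U^TU)$.

Suppose that $\hat\alpha\not\to0$. By Step 1, a subsequence of $\hat\eta$ converges to an interior point, and $F-F_0$ converges to the value of $W_{\rm b}$ there. By (A.5), this value exceeds $(g_m^0)^2/b_*+r\log b_*$. The comparison sequence in Step 3 attains the latter value in the limit, a contradiction. So $\hat\eta$ is localized and (A.10) holds.

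Along any localized sequence satisfying (A.10), replacing $M$ by $\tilde R$ in (A.7) turns $F-F_0$ into $W_{\rm b}(P,x)$. Since $\tilde R\to I$ and $[\tilde R^{-1}w]_r\to0$, it follows that
$$F-F_0=W_{\rm b}(P,x)+\epsilon+o(\epsilon).$$
Now use (A.5) at $x$. The terms $k<m-1$ are $o(\alpha)$, and the terms $m<k<n$ are $O(\epsilon\alpha)$. The term containing $x_n^2$ equals $z_n^2\epsilon$. Hence $F$ is a function of $s$ alone plus
$$(1+o(1))\Big[\Big(1+\frac{(g^0_{m-1}-g_m^0)^2}{b_*}\Big)\alpha+\frac{(1+\zeta_n^2)\nu_n}{N\alpha^{m-1}}\Big].$$
Minimizing at fixed $s$, as at the end of Step 4, proves the claim. ∎

### A.5 Proof of Theorem 2

We again argue along deterministic sequences. If $P\succeq\kappa I$, then $d=O(N^{-1/2})$. For $n<r$, this case applies, because (A.3) with $K=n$ and $\inf F\le nL+C$ bound $s$ and $\beta$ away from zero. For $n=r$, the same conclusion holds along subsequences on which $\beta$ stays away from zero.

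In the remaining cases $\hat\eta$ is localized and (A.10) holds. The quadratic part of (A.7) is bounded and equals $d^T(I+\Lambda^{1/2}\tilde R\Lambda^{1/2})d$. Thus $d_k^2=O(1/p_k)\to0$ for $k\le r$. This settles the case $n\le r$.

For $n>r$, the second block of $d$ is $(I+T)^{-1}(y_2-\mu)$. Therefore
$$U(\hat\theta^{\rm R}-\theta_0)=z-d\to\Big[\zeta_1,\dots,\zeta_r,\ \frac{t_*}{1+t_*}\zeta_{2m},\ 0,\dots,0\Big]^T.\tag{A.12}$$
Here $t_*/(1+t_*)=(1-\zeta_{2m}^{-2})_+$. Also $U(\hat\theta_k^{\rm LS}-\theta_0)=[z_1,\dots,z_k,0,\dots,0]^T$ for $k\ge m$. This proves (5).

On $\mathcal G$, (A.6) gives $N\|\hat\theta^{\rm R}-\theta_0\|^2\le C(1+\|\hat\sigma z\|^2)$, which has a bounded second moment. By (A.4) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(L/\sqrt N)$ to the expectation in (6). We may thus pass to the limit in the mean square.

Let $\bar U$ be the upper Cholesky factor of $\Sigma$, so that $\sqrt N\,U^{-1}\to\sigma\bar U^{-1}$ in probability. For $\zeta\sim\mathcal N(0,I)$, the entries in (A.12) are independent and centered, with variances $1,\dots,1,\omega,0,\dots,0$. Since $\sum_{j\le k}\|\bar U^{-1}e_j\|^2=\operatorname{Tr}\Sigma_k^{-1}$, we obtain (6). ∎

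### A.6 Proof of Theorem 3

*Step 1: A deterministic bound.* We show that, on $\mathcal G$,
$$\sum_{k\le K}d_k^2\le\gamma_KL+C\log L,\qquad K=2m,\dots,n.\tag{A.13}$$

By Lemmas A.1 and A.2, there is a constant $C_0$ with $\hat\theta_k^2\le C_0L\Delta_k$ and $C_0Ls\ge1$. Define the decreasing affine function
$$\lambda(k)=\log(C_0LNs)+(k-m)\log\beta.$$
Then $\lambda(m)\ge L$. Since $P\succeq\kappa\Delta$, we also have
$$N\hat\theta_k^2\le e^{\lambda(k)},\qquad F(\hat\eta)\ge\|d\|^2+\sum_{k=1}^n\lambda(k)_+-C\log L.\tag{A.14}$$

Fix $K$ and put $\theta'=\hat\theta+U^{-1}[d_1,\dots,d_K,0,\dots,0]^T$. As $U^{-1}$ is upper triangular and $\|d\|^2\le CL$,
$$N\theta_k'^2\le C\min\{N,\ e^{\lambda(k)}+L\,1_{k\le K}\}.$$
Suppose that a nonincreasing affine function $\lambda'$ satisfies $N\theta_k'^2\le CLe^{\lambda'(k)}$ for all $k$. By Lemma A.1 c), some kernel matrix is comparable to $\operatorname{diag}(Le^{\lambda'(k)}/N)$. Using this matrix and $\theta'$ in (A.1) gives
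$$\inf F\le\sum_{k>K}d_k^2+\sum_k\lambda'(k)_++C\log L.$$
Together with (A.14), this yields
$$\sum_{k\le K}d_k^2\le\sum_k\lambda'(k)_+-\sum_k\lambda(k)_++C\log L.\tag{A.15}$$

If $\lambda(K)\ge0$, we can take $\lambda'=\lambda$, and (A.13) follows.

Otherwise there are real numbers $m\le j<q<K$ with $\lambda(j)=L$ and $\lambda(q)=0$. Take $\lambda'(k)=L(K-k)/(K-j)$. This choice is allowed, because $\lambda'\ge L$ for $k\le j$, $\lambda'\ge\lambda$ for $k\ge j$, and $\lambda'\ge0$ for $k\le K$. With $S(q)=\sum_{k\ge1}(q-k)_+$, the difference of the sums in (A.15) is
$$L\Big[\frac{S(K)}{K-j}-\frac{S(q)}{q-j}\Big].$$

The function $S$ is the linear interpolant of $q(q-1)/2$ at the integers, so $S(q)\ge q(q-1)/2$. For $j\ge1$, the function $q(q-1)/(q-j)^2$ decreases in $q>j$. Hence
$$\frac{S(K)}{(K-j)^2}\le\frac{S(q)}{(q-j)^2},$$
so the bracket is nonincreasing in $j\in[m,q)$. Finally, $S(q)\ge\sum_{k\le r}(q-k)=r(q-m)$. The bracket is therefore at most
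$$\frac{K(K-1)}{2(K-m)}-r=\gamma_K,$$
which proves (A.13).

*Step 2: Proof of part 1).* Put $d^*=\vartheta\bar Uh$. Then
$$\sum_{k\le K}(d_k^*)^2=\vartheta^2\|\Pi_Kh\|_\Sigma^2\le\vartheta^2\gamma_K,\qquad K=2m,\dots,n.$$
Under the stated true parameter, $\Pr(\mathcal G)\to1$ and $U(x-\theta_0)/\sqrt L\to d^*$ in probability. We may argue along deterministic sequences in $\mathcal G$ with this limit. By (A.2),
$$F(\hat\eta)/L\le\|d^*\|^2+r+o(1).\tag{A.16}$$

Let $K\ge m$ be the largest index in $\{1,\dots,n\}$ with $\lambda(K)\ge0$. For $k>K$, (A.14) gives $N\hat\theta_k^2\le1$. Since $U$ is upper triangular, $[U\hat\theta]_k=O(1)$ and $[U\theta_0]_k=0$ for these $k$. Hence $d_k/\sqrt L=d_k^*+o(1)$ for $k>K$.

Suppose that $K>2m$. Interpolating between $\lambda(m)\ge L$ and $\lambda(K)\ge0$ gives
$$\sum_{k\le K}\lambda(k)=K\lambda\Big(\frac{K+1}2\Big)\ge\frac{K(K-1)}{2(K-m)}L=(r+\gamma_K)L.$$
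Then (A.14) and (A.16) imply $\gamma_K\le\vartheta^2\gamma_K+o(1)$, which is impossible for large $N$.

So $K\le2m$ eventually. For $k\le2m$, we have $d_k^*=0$, and $d_k=o(\sqrt L)$ by (A.13), because $\gamma_{2m}=0$. Thus $d/\sqrt L\to d^*$, and
$$U(\hat\theta^{\rm R}-\theta_0)=U(x-\theta_0)-d=o(\sqrt L).$$

*Step 3: Proof of part 2).* Under the true parameter $\theta$, we have $\hat\theta^{\rm R}-\theta=U^{-1}(z-d)$, where $U$ and $z$ do not depend on $\theta$. By (A.13), the distance from $d/\sqrt L$ to the compact set $\bar U\mathcal H$ tends to zero uniformly on $\mathcal G$. Therefore
$$\frac NL\|\hat\theta^{\rm R}-\theta\|_A^2\le\sigma^2\max_{h\in\mathcal H}\|h\|_A^2+o_p(1),$$
uniformly for $\|\theta-\theta_0\|\le\delta_0$. By (A.4), this bound passes to expectations.

Part 1) and Fatou's lemma give the lower bound $\vartheta^2\sigma^2\|h\|_A^2$ for every $h\in\mathcal H$ and $\vartheta<1$. This proves (7). For $A=\Sigma$, the maximum is $\gamma_n$, attained at $h=\sqrt{\gamma_n}\,\bar U^{-1}e_n$. ∎

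### A.7 Proof of Corollary 1

We use the preceding notation with $m=1$, for which $\gamma_n=(n-2)/2$. The bound $P\succeq\kappa\Delta$ and Lemma A.1 c) do not involve $\theta_0$. In particular, $P\asymp\Delta$ when $c>0$ and $0<\alpha<1/2$.

*Lower bound.* Take $\theta_0=(D/2)e_1$. For the TC kernel, Lemma A.1 remains true at this point. Indeed, only $P=0$ is singular, and for $\alpha\ge1/2$, (A.5) gives $\theta^TP^{-1}\theta\ge(\theta_1-\theta_2)^2/s\ge\kappa/s$ near $\theta_0$. Lemma A.2 and Section A.6 use $m\ge2$ only through Lemma A.1. So (7) holds at $\theta_0$, which gives the lower bound.

*Upper bound.* As in Step 3 above, it suffices to prove
$$\|d\|^2\le\tfrac{n-2}2L+C\log L$$
whenever $\|x\|\le D+1$ and $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$. On this event $F(\hat\eta)\le CL$, so $\|d\|^2\le CL$ and $\hat\theta\hat\theta^T\preceq CLP$.

Suppose first that $c>0$ and $0<\alpha<1/2$. Since $P\asymp\Delta$, both (A.14) and (A.15) remain valid. If $\lambda(1)\ge L$ or $\lambda(n)\ge0$, Step 1 applies with $K=n$. Otherwise take $\lambda'(k)=\lambda(1)_+(n-k)/(n-1)$, which dominates $\lambda_+$ on $[1,n]$. The difference of the sums in (A.15) is then at most $(n/2-1)\lambda(1)_+\le(n-2)L/2$.

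Suppose next that $\alpha\ge1/2$. This covers $P=0$, which we represent by $c=0$ and $\alpha=1/2$. With $\mathbf 1_k=e_1+\dots+e_k$,
$$P=c\sum_{k<n}\alpha^k(1-\alpha)\mathbf 1_k\mathbf 1_k^T+c\alpha^n\mathbf 1_n\mathbf 1_n^T\asymp c(1-\alpha)I+c\mathbf 1_n\mathbf 1_n^T.$$
Define $c'$ and $\alpha'$ by
$$c'=L(c+2/N),\qquad c'(1-\alpha')=L\big(c(1-\alpha)+1/N\big).$$
Then $1/2\le\alpha'<1$, and the corresponding kernel matrix satisfies $P'\asymp L(P+I/N)$. Since $\|x-\hat\theta\|^2\le CL/N$, we have $xx^T\preceq CP'$. Using $P'$ and $\theta=x$ in (A.1) gives
$$\inf F\le\log\det(I+UPU^T)+C\log L.$$
Hence $\|d\|^2\le C\log L$. ∎
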